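# Undecidability of Distributionally Robust Federated Learning with Pairwise Heterogeneity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust federated learning protects a shared model against errors in the clients' empirical distributions and in their mixture weights. Recent guarantees assume that the client distributions are pairwise close in Wasserstein distance, but leave this assumption out of the ambiguity set. Imposing it gives the smallest ambiguity set consistent with the model, and the added constraints are convex. We show that they destroy the finite reformulations on which Wasserstein robust optimization relies. With two clients, the worst-case expected loss is still given by finite convex programs. With three clients in a fixed dimension, its sign is undecidable and its approximation is PSPACE-hard. With four clients, no algorithm can decide whether the ambiguity set is empty, compare a worst-case mean with a threshold, or approximate the worst-case loss on all nonempty instances. The proofs show that optimal transport around a triangle of clients can act as the shift on infinite words.

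## I. Introduction

Federated learning fits one model to data that remain with many clients. Two things are unknown at deployment: each client's distribution, which is seen through finitely many samples, and the proportions in which the clients make up the population. Liu, Li, You and Cherukuri [1], [2] guard against both by optimizing over all mixtures of client-wise Wasserstein balls. Their out-of-sample guarantee assumes that any two client distributions are within Wasserstein distance $\delta$. The adversary in their optimization problem may violate this assumption, so one data-poor client can make the certificate vacuous. This paper asks what happens when the adversary must respect it.

Wasserstein distributionally robust optimization (DRO) owes much of its success to finite reformulations. For one ball around $N$ samples in a compact space, a worst-case distribution needs at most $N+1$ atoms [3]. If the loss is a maximum of concave functions, the worst-case expectation is the value of a finite convex program [4].

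Existing multi-source models keep this structure. Mixtures of balls separate across clients [1], [5]. Intersections of balls are tractable when the number of sources or the dimension is fixed [6], and relaxations for fusing several ambiguity sets are studied in [7]. Barycenters of discrete measures are discrete [8]. They are NP-hard to compute in general [9], but take polynomial time in fixed dimension [10]. In all these problems the transport plans form a forest and can be glued into one joint law.

Pairwise constraints create cycles. Transport problems on graphs with cycles appear in semi-supervised learning [11], and a related failure of gluing is known for harmonic maps into Wasserstein space [12]. To our knowledge, no undecidability result was known for such problems.

We work with the $2$-Wasserstein distance on $[0,1]^{23}$ and make three contributions.

1. We show that imposing the heterogeneity bound replaces the largest local radius in the guarantee of [1] by the smallest. We also give a finite reformulation for two clients and conservative approximations for any number. These facts use standard arguments.
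2. For **three clients** and piecewise affine losses, we prove that it is undecidable whether the worst-case loss is at most zero. Approximating it is PSPACE-hard, even under strict feasibility (Theorem 7).
3. For **four clients**, we prove that emptiness of the ambiguity set is undecidable and that the worst-case loss is not computable to a prescribed accuracy. Exact comparison with a threshold is undecidable even for a linear loss under strict feasibility, and all worst-case distributions may be atomless (Theorem 8).

Storing a tape in two Cantor coordinates follows Moore [13]. Describing minimizers of a chain with piecewise quadratic energy by symbol sequences goes back to Aubry [14]. Undecidable optimization over stationary measures is known for planar lattices [15]. The new step is to force such a structure with finitely many samples and at most ten convex transport constraints.

## II. Problem Statement

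We use the setting of [1]. There are $n$ clients, and data lie in $\Xi=[0,1]^m$. Client $i$ has an unknown distribution $\mathbb P_i$. The population distribution is $\mathbb P=\sum_i\alpha_i^\star\mathbb P_i$, with $\alpha^\star$ an unknown point of the simplex $\Delta_{n-1}$.

Let $W^2(\mathbb Q,\mathbb Q')$ be the minimum of $\mathbb E\|\xi-\xi'\|^2$ over couplings of $\mathbb Q$ and $\mathbb Q'$, where the norm is Euclidean. Let $W_1$ be the minimum of $\mathbb E\|\xi-\xi'\|$. We use the gluing lemma: couplings that share marginals along a path can be realized on one probability space [16, Ch. 1].

### A. Within-client ambiguity

Client $i$ holds $N_i$ samples with empirical distribution $\widehat{\mathbb P}_i$. The datasets are independent. The radius $\varepsilon_i$ is chosen so that $W(\mathbb P_i,\widehat{\mathbb P}_i)\le\varepsilon_i$ with probability at least $1-\beta_i$.

### B. Cross-client heterogeneity

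**Assumption 1** ([1, Assumption 1]). $W(\mathbb P_i,\mathbb P_j)\le\delta$ for all $i,j$.

The tuples consistent with the local balls and with this assumption form the set
$$\mathcal F:=\{(\mathbb Q_1,\dots,\mathbb Q_n):\ W(\mathbb Q_i,\widehat{\mathbb P}_i)\le\varepsilon_i,\ \ W(\mathbb Q_i,\mathbb Q_j)\le\delta\ \ \forall i,j\}.$$
It is convex and weakly compact. The population distributions consistent with this information are exactly
$$\mathcal W_{\rm H}:=\Big\{\sum_i\alpha_i\mathbb Q_i:\ \alpha\in\Delta_{n-1},\ (\mathbb Q_i)\in\mathcal F\Big\}.$$
Dropping the pairwise constraints gives the ambiguity set of [1].

### C. Problem formulation

For a loss $\ell:\Xi\to\mathbb R$, put
$$V(\ell):=\sup_{\mathbb Q\in\mathcal W_{\rm H}}\mathbb E_{\mathbb Q}\ell=\max_i\max_{\mathcal F}\mathbb E_{\mathbb Q_i}\ell .$$
The learning problem is $\min_xV(\ell(x,\cdot))$. Our lower bounds already hold for a fixed decision $x$.

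An *instance* consists of rational samples, with repetitions allowed, rational numbers $\varepsilon_i^2$ and $\delta^2$, and a *piecewise affine* loss. By this we mean a maximum of minima of rational affine functions, which belongs to the tractable class of [4]. The instance is *strictly feasible* if some tuple satisfies every constraint strictly. We consider two questions.

1. **Out-of-sample guarantee:** What is gained by imposing Assumption 1?
2. **Computation:** Can $V$ be evaluated?

## III. Out-of-Sample Guarantee

**Proposition 1** (Performance Gap). *Under Assumption 1, with probability at least $\prod_i(1-\beta_i)$, every $L$-Lipschitz loss satisfies*
$$V(\ell)-2L\big(\min_i\varepsilon_i+\delta\big)\le\mathbb E_{\mathbb P}\ell\le V(\ell).$$

*Proof.* With the stated probability, $(\mathbb P_i)\in\mathcal F$, which gives the upper bound. For $(\mathbb Q_i)\in\mathcal F$, the triangle inequality along $\mathbb Q_j,\mathbb Q_i,\widehat{\mathbb P}_i,\mathbb P_i,\mathbb P_k$ gives $W(\mathbb Q_j,\mathbb P_k)\le2(\varepsilon_i+\delta)$ for all $i,j,k$. The lower bound follows from $W_1\le W$. ∎

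The corresponding gap in [1] is $L(2\max_i\varepsilon_i+\delta)$.

## IV. Finite Reformulation and Approximation

**Proposition 2** (Two Clients). *Let $n=2$ and $\ell=\max_{j\le M}\ell_j$, with each $\ell_j$ concave and piecewise affine. Then $V(\ell)$ is the larger of the values of two finite convex programs, which use at most $N_1N_2M$ atoms. Emptiness of $\mathcal F$ and comparison of $V(\ell)$ with a rational number are decidable.*

*Proof.* Glue optimal couplings along $\widehat{\mathbb P}_1,\mathbb Q_1,\mathbb Q_2,\widehat{\mathbb P}_2$. Fix the client $i$ whose loss is maximized. Replace $(\xi_1,\xi_2)$ by its conditional mean given the two sample indices and the index $j$ active at $\xi_i$. By Jensen's inequality, no cost increases and the loss does not decrease. The resulting finite problem is convex in the masses and the mass-weighted positions. It is semialgebraic, so Tarski's decision procedure [17] applies. ∎

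For general $n$, take a rational grid within distance $\gamma$ of every point of $\Xi$. Let $V_\gamma$ be the value obtained by restricting all $\mathbb Q_i$ to the grid and increasing all $\varepsilon_i^2$ and $\delta^2$ by $4m\gamma$. It is computed by $n$ linear programs.

**Proposition 3** (Grid Approximation). *If $\mathcal F\neq\varnothing$ and $\ell$ is $L$-Lipschitz, then $V\le V_\gamma+L\gamma$ and $V_\gamma\to V$ as $\gamma\to0$. If some tuple satisfies every squared constraint with slack $\sigma>0$, then $V_\gamma\le V+4m^{3/2}L\gamma/\sigma$.*

*Proof.* Rounding to the grid changes squared distances by at most $4m\gamma$, which gives the first inequality. Weak limits of feasible grid tuples lie in $\mathcal F$, which gives convergence. Finally, mixing a grid tuple with the strictly feasible tuple, with weight $4m\gamma/(\sigma+4m\gamma)$ on the latter, produces an element of $\mathcal F$. ∎

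## V. Encoding Stationary Processes

Transport around the cycle $1\to2\to3\to1$ need not return a point to itself. We choose the data so that each point stores an infinite word and one lap shifts that word. Client 4, when present, is a second copy of client 2. The constraint between these two copies rewrites the word locally.

### A. Coding systems

**Definition 1** (Coding System). A coding system consists of a finite set $\Sigma$ of labels, a rational probability vector $\pi$ on $\Sigma$, and maps $p,q:\Sigma\to\{1,2,\dots\}$ and $a,b:\Sigma\to\mathbb Z^h$ such that $(p,a)$ and $(q,b)$ are both injective.

A *path process* is a stationary sequence $(s_t)_{t\in\mathbb Z}$ with $s_0\sim\pi$ and $q(s_t)=p(s_{t+1})$. It is *balanced* if
$$\mathbb E\langle a(s_0),a(s_t)\rangle=\mathbb E\langle b(s_0),b(s_t)\rangle=0\qquad(t\ne0).$$
We require that a balanced path process exists.

For four clients, the system also includes partial maps $f,g:\Sigma\to\mathbb Z$. A path process is *compatible* if two copies $(s_t),(s'_t)$ of it can be coupled so that, almost surely,
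$$a(s_t)=a(s_t')\ \ (t\ge0),\qquad b(s_t)=b(s'_t)\ \ (t\le0),\qquad f(s_0)=g(s_0')\ \text{if both are defined}.\tag{1}$$

### B. Construction of the datasets

Let $n\in\{3,4\}$. The index $k$ ranges over $\{2\}$ if $n=3$ and over $\{2,4\}$ if $n=4$. Set $w_1=w_3=1$. Set $w_2=1$ if $n=3$, and $(w_2,w_4)=(\frac13,\frac23)$ if $n=4$.

The *ring edges* are $(1,k)$ and $(k,3)$, of weight $w_k$, and $(3,1)$, of weight $1$. We write $w_{ij}$ for these weights. The edge weights at client $i$ sum to $2w_i$.

Define the following vector-valued functions of a label. We call the columns $R_1,\dots,R_6$ *registers*.

| | $X$ | $Y$ | $R_1$ | $R_2$ | $R_3$ | $R_4$ | $R_5$ | $R_6$ |
|---|---|---|---|---|---|---|---|---|
| $y^-$ | $0$ | $ra$ | $p$ | $0$ | $p$ | $0$ | $p$ | $0$ |
| $y_1$ | $0$ | $a$ | $p$ | $p$ | $0$ | $p$ | $0$ | $0$ |
| $y_2$ | $b$ | $a$ | $0$ | $p$ | $q$ | $0$ | $0$ | $F$ |
| $y_4$ | $b$ | $a$ | $0$ | $0$ | $0$ | $p$ | $q$ | $G$ |
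| $y_3$ | $b$ | $0$ | $q$ | $0$ | $q$ | $0$ | $q$ | $0$ |
| $y^+$ | $rb$ | $0$ | $q$ | $q$ | $0$ | $q$ | $0$ | $0$ |

Here $F=(-f^2/2,f,-1/2)$ and $G=(1,g,g^2)$, each taken to be zero where its map is undefined. For $n=3$, omit $y_4$ and $R_4,R_5,R_6$. Let $D$ be an integer bounding all $\|y_i(s)\|$, and put
$$r=\frac1{1000D^2},\qquad\lambda=\frac{(1-r)^2}r,\qquad\bar y=\sum_kw_ky_k .$$
Client $i$'s empirical distribution $\widehat{\mathbb P}_i$ is the law of $z_i(s)$ for $s\sim\pi$, where
$$z_1=y_1+\frac{2y_1-y^--\bar y}\lambda,\quad z_k=y_k+\frac{2y_k-y_1-y_3}\lambda,\quad z_3=y_3+\frac{2y_3-\bar y-y^+}\lambda.\tag{2}$$

Given a path process, let
$$A_t=\sum_{j\ge0}r^{3j}a(s_{t+j}),\qquad B_t=\sum_{j\ge0}r^{3j}b(s_{t-j}).$$
The *position* $\xi_i^*$ has the registers of $y_i(s_0)$, and its $(X,Y)$ coordinates are
$$\xi_1^*:(rB_{-1},A_0),\qquad\xi_k^*:\big(b(s_0)+r^2B_{-1},\,a(s_0)+r^2A_1\big),\qquad\xi_3^*:(B_0,rA_1).\tag{3}$$
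Each series determines its digits, because these are integer vectors of norm at most $D$.

For a balanced process, set $e_i=\mathbb E\|\xi_i^*-z_i(s_0)\|^2$. On ring edges, set $d_{ij}=\mathbb E\|\xi_i^*-\xi_j^*\|^2$, where on the edge $(3,1)$ the position $\xi_1^*$ is evaluated at the shifted sequence $(s_{t+1})$. Also set
$$d_{24}=\mathbb E_\pi\big[2p^2+2q^2+\|F\|^2+\|G\|^2\big].$$
These numbers are rational, computable, and independent of the balanced process chosen. Indeed, the registers of each difference depend only on $s_0$. Its $Y$ block is $\sum_tc_ta(s_t)$ with rational, eventually geometric coefficients, so its mean square is $\sum_tc_t^2\,\mathbb E_\pi\|a\|^2$. The $X$ block is analogous. The registers also show that every $d_{ij}$ is positive.

Finally, define
$$\mathcal E(\mathbb Q)=\lambda\sum_iw_iW^2(\mathbb Q_i,\widehat{\mathbb P}_i)+\sum_{\rm ring}w_{ij}W^2(\mathbb Q_i,\mathbb Q_j),\qquad \mathcal E_0=\lambda\sum_iw_ie_i+\sum_{\rm ring}w_{ij}d_{ij}.$$
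The proofs of all lemmas are in the Appendix.

**Lemma 4** (Rigidity). *Let the $\mathbb Q_i$ have finite second moments.*

*(i) $\mathcal E(\mathbb Q)\ge\mathcal E_0$. If equality holds, there is a path process with $\xi_i^*\sim\mathbb Q_i$ for all $i$. If also $n=4$ and $W^2(\mathbb Q_2,\mathbb Q_4)\le d_{24}$, this process is compatible.*

*(ii) For a balanced path process, assumed compatible if $n=4$, the laws $\mathbb Q_i$ of $\xi_i^*$ satisfy*
$$W^2(\mathbb Q_i,\widehat{\mathbb P}_i)\le e_i,\qquad W^2(\mathbb Q_i,\mathbb Q_j)\le d_{ij}\quad\text{for all }i\ne j.\tag{4}$$

*(iii) If $n=3$, $p=q\equiv1$ and $\mathcal E(\mathbb Q)\le\mathcal E_0+\Delta$ with $\Delta\le1$, then some path process satisfies $W_1(\mathbb Q_i,\operatorname{law}\xi_i^*)=O(D\sqrt\Delta)$ for all $i$.*

### C. A common heterogeneity bound

Assumption 1 uses one bound for all pairs. The next lemma arranges this.

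**Lemma 5** (Padding). *Given rational datasets and rational $e_i,d_{ij}\ge0$, one can append $4(n-1)$ coordinates and compute $\varepsilon_i^2,\delta^2$ with the following properties.*

*(i) Every tuple satisfying (4) extends to an element of $\mathcal F$. Strict inequalities remain strict.*

*(ii) The marginals $\mathbb Q$ of any element of $\mathcal F$ on the original coordinates satisfy $\mathcal E(\mathbb Q)\le\mathcal E_0$. In case of equality, they satisfy (4).*

*(iii) If all $\varepsilon_i^2$ and $\delta^2$ are increased by $\Delta$, then $\mathcal E(\mathbb Q)\le\mathcal E_0+3(\lambda+1)\Delta$.*

We take $\Xi$ to be a cube containing all points used, and rescale it to the unit cube at the end. Below we use $h=4$ for three clients. For four clients we use $h=1$ and at most one further coordinate. The dimension is thus at most $23$, and we fill up with zero coordinates.

## VI. Complexity Analysis

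Our Turing machines start on a blank one-way infinite tape, move at every step, and never move off the left end. The set of such machines that never halt is not recursively enumerable.

For a stationary letter process $\mu$, let $\mu(\mathbf w)$ be the probability of seeing the word $\mathbf w$ at a given place. The following lemma is used for four clients.

**Lemma 6** (Rewriting). *From a machine one can compute an alphabet $\mathcal A$, containing letters $\triangleright,\dashv,\circ$ and a set of halting letters, and rules $\mathbf u_\rho\to\mathbf v_\rho$, $\rho=1,\dots,K$, between two-letter words, such that:*

*(i) If the machine halts, every word $\triangleright{\dashv}\,\mathbf w$ in which $\mathbf w$ contains sufficiently many letters $\circ$ can be rewritten into a word containing a halting letter.*

*(ii) If it never halts, there is a stationary process $\mu$ without halting letters whose four-letter probabilities are rational. It satisfies $\mu(\triangleright{\dashv}\,\circ^l)>0$ for all $l$, and*
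$$\mu(\mathbf x\mathbf u_\rho\mathbf y)\le16\,\mu(\mathbf x\mathbf v_\rho\mathbf y)\quad\text{for all }\mathbf x,\mathbf y,\rho.\tag{5}$$

### A. Three clients

**Theorem 7** (Three Clients). *Let $n=3$ and $m=23$.*

*(a) It is undecidable whether $V(\ell)\le0$, even when $\mathcal F\ne\varnothing$ is promised.*

*(b) Computing $V(\ell)$ within an error given in binary is PSPACE-hard, even for strictly feasible instances.*

*Proof.* *Step 1: Computations as words.* Simulate the machine by a head that sweeps back and forth over a tape of arbitrary fixed length and gets stuck on overflow. Record each step by a letter $c$ in a finite alphabet $\Gamma$. The letter contains the control state, the parity of the step, and positive integer codes $\operatorname{in}(c),\operatorname{out}(c)$ for the symbols read and written.

Turns are recorded by *inner separators*. Two further separators, $\mathsf{go}$ and $\mathsf{end}$, record starting and halting. All separators have $\operatorname{in}=\operatorname{out}=0$.

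The finite control defines a set $\mathcal T$ of allowed consecutive pairs, which forces the first sweep to read blanks. It contains no pair $(c,c)$. We include $(\mathsf{end},\mathsf{go})$ as the only pair entering $\mathsf{go}$ or leaving $\mathsf{end}$.

A *run* is a word from $\mathsf{go}$ to the first $\mathsf{end}$ whose consecutive pairs lie in $\mathcal T$, and in which each sweep after the first reads the reversal of what the previous sweep wrote. A run exists exactly when the machine halts.

*Step 2: The instance.* Number the letters by positive integers. Let $\Sigma\subset\mathbb Z^4$ consist of all sign changes of the vectors
$$\big(c,\ \operatorname{in}(c),\ \operatorname{out}(c),\ \mathbf 1\{c\text{ is a separator}\}\big).$$
Take $a=b=\mathrm{id}$ and $p=q=1$. Under $\pi$, the letter is uniform and the signs are independent and fair. A uniformly chosen constant letter sequence with independent signs is balanced. Lemmas 4 and 5 therefore give an instance with $\mathcal F\neq\varnothing$ in which every feasible tuple comes from a path process.

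Let $c_t$ be the letter of $s_t$, let $\theta=r^3$, and let $U^\pm=\sum_{t\ge1}\theta^ts_{\pm t}$. At the position $\xi_1^*$, define the loss as a reward minus two penalties:

- a reward $|U_4^+|/8$, if $c_0=\mathsf{go}$ and $(c_0,c_1)\in\mathcal T$;
- a penalty $1$, if $(c_{-1},c_0)\in\mathcal T$ and $(c_0,c_1)\notin\mathcal T$;
- a penalty $\big(|U_3^--U_2^+|-|U_4^-|/4\big)_+$, if $c_0$ is an inner separator and $(c_{-1},c_0)\in\mathcal T$.

By (3), positions with different $(s_{-1},s_0,s_1)$ lie in rational boxes at distance at least $\theta/2$ from each other. The registers separate these boxes from the positions of the other clients. On each box $C$, the vectors $U^\pm$ are affine in $\xi$, so the prescribed loss $\ell_C$ is piecewise affine. For a large $M$, polynomial in $D$,
$$\ell(\xi)=\max_C\{\ell_C(\xi)-M\operatorname{dist}_\infty(\xi,C)\}$$
has the prescribed values at client 1's positions and is nonpositive at those of clients 2 and 3.

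Suppose that the preceding separator is at distance $l$. Then $\theta^l/2\le|U_4^-|\le2\theta^l$. If $(s_{-t})_3=(s_t)_2$ for $1\le t\le l$, then
$$|U_3^--U_2^+|\le4D\theta^{l+1}\le\theta^l/8,$$
and the last penalty vanishes. In this case the next sweep has the same length and reads the reversal of what was written. Otherwise $|U_3^--U_2^+|\ge7\theta^l/8$, and the penalty is at least $3\theta^l/8$. Similarly, a reward lies in $[\theta^l/16,\theta^l/4]$, where $l$ is the distance to the next separator.

*Step 3: No run exists.* Take any path process, and let $t<t'$ be consecutive rewarded sites. We claim that a penalty between them exceeds the reward at $t$.

This is clear if a penalty $1$ occurs. Otherwise all consecutive pairs from $t$ to $t'$ lie in $\mathcal T$, so $\mathsf{end}$ occurs between them. The word up to its first occurrence is not a run. Hence the comparison in Step 2 fails at some first inner separator. All earlier sweeps have the same length $l-1$, so this penalty is at least $3\theta^l/8$. The reward is at most $\theta^l/4$, which proves the claim.

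By recurrence, rewarded sites are almost surely either absent or unbounded in both directions. The ergodic theorem gives $\mathbb E\ell(\xi_1^*)\le0$. Thus $V(\ell)\le0$.

*Step 4: A run exists.* Let it have length $T$, with separators at distance $l$. Repeat it periodically with a uniform random shift. Choose all signs independently, except that the signs of symbols read copy the signs written in the preceding sweep of the same run. No penalty occurs.

Within each coordinate the signs remain independent, so the balance identities hold. The four signs at any one site are also independent. Give this process weight $1/|\Gamma|$. Fill up the letter frequencies to $1/|\Gamma|$ using constant letter sequences with independent signs, whose loss is zero. The mixture is a balanced path process, so
$$V(\ell)\ge\frac{\theta^l}{16|\Gamma|T}>0.\tag{6}$$
This proves (a).

*Step 5: Approximation.* Given an input to a PSPACE-complete problem, take a machine of polynomial size that uses polynomial space and halts exactly when the answer is yes. The instance above is computable in polynomial time. In the yes case, (6) gives $V\ge\gamma$ for a known $\gamma=2^{-\mathrm{poly}}$.

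Increase all squared radii by $\Delta>0$. The instance becomes strictly feasible, and $V$ does not decrease. In the no case, Step 3 and Lemmas 4(iii) and 5(iii) give $V\le\mathrm{poly}(D)\sqrt\Delta$. This is at most $\gamma/3$ for a suitable $\Delta=2^{-\mathrm{poly}}$. An approximation within $\gamma/4$ separates the two cases. ∎

### B. Four clients

With a fourth client, the machine can be placed entirely in the data.

**Theorem 8** (Four Clients). *Let $n=4$ and $m=23$.*

*(a) It is undecidable whether $\mathcal W_{\rm H}$ is empty.*

*(b) For strictly feasible instances with $\ell(\xi)=\xi_m$, it is undecidable whether $V(\ell)\ge\tau$ for a given rational $\tau$.*

*(c) No algorithm, given an instance with $\mathcal F\neq\varnothing$ and a rational $\gamma>0$, always returns a number within $\gamma$ of $V(\ell)$.*

*(d) There is a strictly feasible instance with $16$ samples per client and $\ell(\xi)=\xi_m$ for which every worst-case distribution is atomless.*

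*Proof.* *Step 1: The coding systems.* Apply Lemma 6, and number the letters by positive integers. Call a rational probability vector $\pi_4$ on $\mathcal A^4$ *admissible* if:

- its two consecutive three-letter marginals agree;
- it gives positive mass to $\triangleright{\dashv}\,\circ$;
- it gives no mass to halting letters.

Admissible vectors can be enumerated. Each is the four-letter marginal of a stationary Markov process.

Let $J=16(K+1)$. A label is $(j,\omega_0,\omega_1,\omega_2,\omega_3)$, where $j\in\mathbb Z_J$ is its *phase* and each $\omega_t$ is a letter with a sign. Under $\pi$, the phase is uniform, the unsigned word has law $\pi_4$, and the signs are fair, all independently.

Using one injective numbering, let $p$ number $(j,\omega_0,\omega_1,\omega_2)$ and let $q$ number $(j+1,\omega_1,\omega_2,\omega_3)$. Set $a=\omega_3$ and $b=\omega_0$. A path is then a signed sequence $(\omega_t)$ together with a phase. Any stationary letter process with marginal $\pi_4$, given an independent uniform phase and independent signs, is a balanced path process.

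The *interior* of a label is the word $|\omega_1||\omega_2|$. Define:

- $f=\rho$ on labels with phase $\rho$ and interior $\mathbf u_\rho$;
- $g=\rho$ on labels with phase in $\{16\rho,\dots,16\rho+15\}$ and interior $\mathbf v_\rho$;
- $f=K+1$ on phase $0$, and $g=K+1$ on phase $1$.

Elsewhere $f$ is undefined and $g=0$. In the coupling (1), the two sequences agree outside sites $1$ and $2$.

*Step 2: The machine never halts.* Take $\mu$ from Lemma 6, with its marginal $\pi_4$, and add an independent phase and signs. Condition on all signed letters outside sites $1,2$. Inequality (5) extends from cylinders to all events determined by these letters. So the conditional probability of interior $\mathbf u_\rho$ is at most $16$ times that of $\mathbf v_\rho$.

Consequently, the conditional probability of $\{f=c\}$ is at most that of $\{g=c\}$ for every $c$. Couple the first event into the second, and couple the remaining mass arbitrarily. This shows compatibility. By Lemmas 4 and 5, $\mathcal F\ne\varnothing$ for this $\pi_4$.

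*Step 3: The machine halts.* Suppose that $\mathcal F\ne\varnothing$ for some admissible $\pi_4$. Lemmas 4 and 5 give a compatible path process. Say that an unsigned word *occurs* if it has positive probability.

A word that occurs does so with every phase. To see this, use stationarity to place it at sites $t\ge3$ with phase $0$ at time $0$. The coupled copy contains the same word at the same sites and has phase $1$. Repeating this gives all phases.

Now suppose that $\mathbf x\mathbf u_\rho\mathbf y$ occurs. Place $\mathbf u_\rho$ at sites $1,2$ with phase $\rho$ at time $0$. The coupled copy shows that $\mathbf x\mathbf v_\rho\mathbf y$ occurs. Thus the words that occur are closed under rewriting.

Since $\triangleright{\dashv}\,\circ$ occurs, recurrence gives occurring words $\triangleright{\dashv}\,\mathbf w$ with arbitrarily many letters $\circ$. By Lemma 6(i), a halting letter occurs. This contradicts admissibility.

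The machine therefore never halts if and only if $\mathcal F\ne\varnothing$ for some admissible $\pi_4$. A decision procedure for emptiness would make non-halting recursively enumerable. This proves (a).

*Step 4: A linear loss.* Start with any four-client coding system. Define the symmetric matrix $\Lambda$ by
$$v^\top\Lambda v=\lambda\sum_iw_iv_i^2+\sum_{\rm ring}w_{ij}(v_i-v_j)^2 .$$
It is an irreducible, nonsingular M-matrix, so $H=\Lambda^{-1}$ has positive entries. Since $\lambda\operatorname{diag}(w)\preceq\Lambda\preceq(\lambda+4)\operatorname{diag}(w)$,
$$H_{22}\ge\frac3{\lambda+4}>\frac3{2\lambda}\ge H_{ii}\qquad(i\neq2).$$

Let $u_i=\kappa H_{i2}$, with a rational $\kappa>0$ so large that $u_i^2>\mathbb E_\pi\|z_i\|^2$ for all $i$. Append a coordinate in which all samples vanish, and let the loss be this coordinate. Replace $e_i$ by $e_i+u_i^2$ and $d_{ij}$ by $d_{ij}+(u_i-u_j)^2$. Then apply Lemma 5, and set $\tau=u_2$. Point masses at the origin satisfy the new inequalities (4) strictly, so the instance is strictly feasible.

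For a feasible tuple, let $v_i$ be client $i$'s expected loss, and let $\mathbb Q$ be the marginals on the coordinates of the coding system. Jensen's inequality and Lemma 5 give
$$\mathcal E(\mathbb Q)+v^\top\Lambda v\le\mathcal E_0+u^\top\Lambda u=\mathcal E_0+\kappa^2H_{22}.$$
Since $\mathcal E(\mathbb Q)\ge\mathcal E_0$, the Cauchy–Schwarz inequality yields
$$v_i\le\sqrt{H_{ii}\,v^\top\Lambda v}\le\kappa H_{22}=\tau .$$
Equality forces $i=2$, $v=u$ and $\mathcal E(\mathbb Q)=\mathcal E_0$. Lemma 5(ii) and Jensen's inequality then give $W^2(\mathbb Q_2,\mathbb Q_4)\le d_{24}$. Hence $V=\tau$ implies that a compatible process exists.

Conversely, a balanced compatible process attains $\tau$ when the new coordinate of client $i$ is set to $u_i$. Steps 2 and 3 now prove (b).

*Step 5: Instances that are always nonempty.* An admissible $\pi_4$ is a circulation on the graph of three-letter words. Decomposing it into simple cycles gives a computable stationary process $\mu^{\rm per}$ with marginal $\pi_4$ and rational weights. Its support is a finite set $\Psi$ of sequences of period at most $|\mathcal A|^3$. None of them contains
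$$\mathbf w^*=\triangleright{\dashv}\,\circ^{|\mathcal A|^3}.$$

Add *exempt* labels $(\psi,\sigma_0,\dots,\sigma_3)\in\Psi\times\{\pm1\}^4$, on which $f$ and $g$ are undefined. Using new numbers, let $p$ number $(\psi,\sigma_0,\sigma_1,\sigma_2)$, and let $q$ number the shifted $\psi$ together with $(\sigma_1,\sigma_2,\sigma_3)$. Set $a=\sigma_3\psi_3$ and $b=\sigma_0\psi_0$. Give the old labels total mass $1/2$. Distribute the other half by $\mu^{\rm per}$ and fair signs.

This instance is always nonempty. Let both halves carry $\mu^{\rm per}$ with independent signs, and couple each half to the other with identical signed letters.

As in Theorem 7, choose a rational box $C$ and a small $\gamma_0>0$ so that
$$\ell(\xi)=\max\{0,\gamma_0-\operatorname{dist}_\infty(\xi,C)\}$$
is positive at those positions of client 1 for which $a(s_0),a(s_1),\dots$ begins with $\mathbf w^*$, all signs positive, and vanishes at all other positions.

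If the machine never halts, use the process of Step 2 on the old labels and couple the exempt half to itself. This gives $V>0$ for some admissible $\pi_4$.

If the machine halts, then $V=0$ for every admissible $\pi_4$. Otherwise $\mathbf w^*$ occurs in a compatible process. By recurrence, so do words $\mathbf w^*\mathbf x\triangleright{\dashv}\,\mathbf w$ with arbitrarily many letters $\circ$ in $\mathbf w$. Repeat Step 3, leaving the initial $\mathbf w^*$ untouched. Every coupled copy contains $\mathbf w^*$ and so is not exempt. We again obtain a halting letter, a contradiction.

An approximation algorithm, run over all $\pi_4$ and all accuracies, would therefore enumerate the non-halting machines. This proves (c).

*Step 6: Atomless worst cases.* Use uniform labels in $\{\pm1\}^4$, with $p,q,a,b$ as in Step 1 but without phases. Set $f=\omega_1$ and $g=-\omega_1$, and apply Step 4. Independent fair signs are balanced and compatible. So $V=\tau$, and every maximizing tuple comes from a compatible process.

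An atom of a stationary process is a periodic sequence. If a compatible process had such an atom, the coupling (1) would produce another atom that differs from it at site $1$ and agrees with it outside sites $1,2$. That sequence is not periodic, a contradiction. Each position (3) determines all but finitely many letters, so every $\mathbb Q_i$ is atomless. This proves (d). ∎

The lower bounds extend to larger $n$, because duplicating a client changes neither emptiness nor $V$. Together with [17], they show that no algorithm can turn all instances with $n\ge3$ into equivalent finite linear, semidefinite or polynomial programs.

Near-optimal decisions are also uncomputable. In Step 5, use the loss $x\ell(\xi)+(1-x)\gamma$ with $x\in[0,1]$. A $\gamma/4$-optimal decision has $x\ge3/4$ if $V(\ell)=0$, and $x\le1/4$ if $V(\ell)\ge2\gamma$. Enumerating $\pi_4$ and $\gamma$ would again detect non-halting.

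## VII. Conclusion

Imposing pairwise bounded heterogeneity gives the smallest ambiguity set consistent with the model of [1]. Its evaluation is decidable for two clients and undecidable from three clients on. A general method must therefore accept a relaxation, for example by dropping constraints as in [1] or by enlarging radii as in Proposition 3. These are worst-case results for the quadratic cost and hard constraints. Other transport costs, penalized pairwise distances, and emptiness for exactly three clients remain open.

## Appendix: Proofs of Lemmas 4–6

### A. Proof of Lemma 4

For each client, fix a joint law of $(\xi_i,s_i)$ with $\xi_i\sim\mathbb Q_i$ and $s_i\sim\pi$ such that $(\xi_i,z_i(s_i))$ is an optimal coupling. In Steps 1–3, subscripts on labels refer to clients. For each ring edge, glue these laws to an optimal coupling of $\mathbb Q_i$ and $\mathbb Q_j$. Each term of $\mathcal E$ involves one client or one edge, so no global joint law is needed.

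An edge $(1,k)$ or $(k,3)$ is *matched* if its labels are equal. The edge $(3,1)$ is matched if $q(s_3)=p(s_1)$.

*Step 1: Localization.* By (2), $\|z_i-y_i\|\le4D/\lambda$, so all samples lie in the ball of radius $2D$. Project each $\xi_i$ onto this ball. No edge cost increases, and $\|\xi_i-z_i\|^2$ decreases by at least the squared displacement.

Next project $\xi_i$ onto the ball of radius $8D/\lambda$ around $z_i(s_i)$. If it moves by $t_i$, its weighted cost to the sample decreases by $w_i(16Dt_i+\lambda t_i^2)$. The edge costs increase in total by at most $\sum_i16Dw_i\,\mathbb Et_i$.

The total cost thus decreases by at least $\lambda$ times the weighted mean squared displacements. Afterwards, $\eta_i:=\xi_i-y_i(s_i)$ has norm at most $12D/\lambda$.

Below, $\doteq$ denotes equality up to two kinds of terms. The first are functions of a single label, whose expectations are fixed by $\pi$. The second are edge errors that vanish when the edge is matched.

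*Step 2: Registers.* In these coordinates,
$$\|\xi_i-\xi_j\|^2=\|\eta_i-\eta_j\|^2+\|y_i-y_j\|^2+2\langle\eta_i,y_i-y_j\rangle+2\langle\eta_j,y_j-y_i\rangle .$$
In the term containing $\eta_i$, replace $y_j(s_j)$ by its prediction from $s_i$. The prediction is $y_j(s_i)$, except on the edge $(3,1)$, where it is $y^-(s_1)$ for $i=1$ and $y^+(s_3)$ for $i=3$. It is exact on matched edges.

By (2), these terms then sum at client $i$ to $2\lambda w_i\langle\eta_i,z_i-y_i\rangle$. This cancels the cross term of $\lambda w_i\|\eta_i+y_i-z_i\|^2$. What remains is
$$\lambda\sum_iw_i\|\eta_i\|^2+\sum_{\rm ring}w_{ij}\big(\|\eta_i-\eta_j\|^2+\|y_i-y_j\|^2\big).\tag{7}$$
By the table, on the edges $(1,k)$, $(k,3)$ and $(3,1)$ respectively,
$$\|y_i-y_j\|^2\doteq(p(s_1)-p(s_k))^2,\quad(q(s_k)-q(s_3))^2,\quad(q(s_3)-p(s_1))^2 .$$

*Step 3: The blocks $Y$ and $X$.* In the $Y$ block, write $a_i=a(s_i)$. The edge costs are
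$$\begin{aligned}\|\xi_1-\xi_k\|^2&\doteq\|\eta_1-\eta_k\|^2+\|a_1-a_k\|^2,\\ \|\xi_k-\xi_3\|^2&\doteq\|\eta_k-\eta_3\|^2+2\langle a_k,\eta_k\rangle-2\langle a_3,\eta_3\rangle,\\ \|\xi_3-\xi_1\|^2&=\|\eta_3-\xi_1\|^2 .\end{aligned}$$
Using (2) and $\lambda=(r^{-1}-1)-(1-r)$, the costs to the samples are
$$\begin{aligned}\lambda\|\xi_1-z_1\|^2&\doteq(r^{-1}-1)\|\eta_1\|^2-(1-r)\|\xi_1\|^2,\\ \lambda\|\xi_k-z_k\|^2&\doteq\lambda\|\eta_k\|^2-2\langle a_k,\eta_k\rangle,\\ \lambda\|\xi_3-z_3\|^2&\doteq\lambda\|\eta_3\|^2+2\langle a_3,\eta_3\rangle .\end{aligned}$$
The inner products cancel in the weighted sum of expectations. On each edge, apply
$$\|u-v\|^2+(r^{-1}-1)\|u\|^2-(1-r)\|v\|^2=r^{-1}\|u-rv\|^2 .$$
The $Y$ block then contributes the expectation of
$$\sum_kw_k\Big(\|a_1-a_k\|^2+\frac{\|\eta_1-r\eta_k\|^2+\|\eta_k-r\eta_3\|^2}r\Big)+\frac{\|\eta_3-r\xi_1\|^2}r.\tag{8}$$
The $X$ block contributes the same expression with clients $1,3$ exchanged and $b$ in place of $a$.

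On an unmatched edge, the label squares in (7) and the two versions of (8) sum to at least $1$, by integrality and the injectivity in Definition 1. The errors on that edge sum to at most
$$20D\max_i\|\eta_i\|\le240D^2/\lambda<1/2.$$

For the couplings that define $e_i$ and $d_{ij}$, all edges are matched and all these squares vanish. The single-label terms therefore have total expectation $\mathcal E_0$. This proves $\mathcal E(\mathbb Q)\ge\mathcal E_0$. Equality requires that Step 1 moves nothing, that all edges are matched, and that all the squares vanish.

*Step 4: The process.* Glue the couplings repeatedly along $1\to2\to3\to1$. Each lap preserves the law of client 1's point and label, so we obtain a two-sided stationary sequence of laps. Let $s_t$ be client 1's label in lap $t$.

In the equality case, the labels in a lap coincide, and $(s_t)$ is a path process. By (7), the registers equal those of $y_i(s_t)$. By (8), client 1's $Y$ block satisfies $Y_t=a(s_t)+r^3Y_{t+1}$. Boundedness gives $Y_t=A_t$. Likewise, client 3's $X$ block is $B_t$, and (8) gives the rest of (3) for clients $1,2,3$.

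The edge $(1,4)$ determines client 4's label and $(X,Y)$ from client 1 by the same relations as for client 2. Hence $\xi_4^*\sim\mathbb Q_4$ as well.

For any coupling of two copies of a path process,
$$\mathbb E\|\xi_2^*-{\xi_4^*}'\|^2=d_{24}+\mathbb E\big[\|X-X'\|^2+\|Y-Y'\|^2-2\langle F(s_0),G(s'_0)\rangle\big].$$
The last term equals $(f(s_0)-g(s_0'))^2$ when both are defined, and vanishes otherwise. Thus $W^2(\mathbb Q_2,\mathbb Q_4)\le d_{24}$ is equivalent to compatibility. This completes (i). It also proves (ii), whose other inequalities hold by the definition of $e_i$ and $d_{ij}$.

*Step 5: Stability.* Under the hypotheses of (iii), the sequence $(s_t)$ of Step 4 is automatically a path process. The squared displacements, the squares in (7) and (8), and the indicators of unmatched edges all have expectation $O(\Delta)$. Each relation used in Step 4 therefore holds with error $O(D\sqrt\Delta)$ in $L^1$. Solving the two recursions sums these errors with weights $r^{3j}$, which proves (iii). ∎

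### B. Proof of Lemma 5

We first find rational points $\zeta_i$ with $\|\zeta_i-\zeta_j\|^2=\delta^2-d_{ij}$ for $i\ne j$. Put $\zeta_n=0$. The required Gram matrix of the other points is $\frac{\delta^2}2(I+\mathbf 1\mathbf 1^\top)$ plus a fixed matrix. It is positive definite for a large integer $\delta^2$. Take its rational $LDL^\top$ factorization, and write each pivot as a sum of four rational squares by Lagrange's theorem. This gives rational points $\zeta_i$ in dimension $4(n-1)$. In Theorem 7(b), all numerators and denominators here are polynomially bounded, so exhaustive search takes polynomial time.

Append to every sample of client $i$ the vector
$$\zeta_i'=\zeta_i+\frac1{\lambda w_i}\sum_jw_{ij}(\zeta_i-\zeta_j),$$
where the sum runs over ring neighbors. Set $\varepsilon_i^2=e_i+\|\zeta_i-\zeta_i'\|^2$. Appending the constant $\zeta_i$ to $\mathbb Q_i$ proves (i).

The strictly convex function
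$$\Phi(v)=\lambda\sum_iw_i\|v_i-\zeta_i'\|^2+\sum_{\rm ring}w_{ij}\|v_i-v_j\|^2$$
has zero gradient at $\zeta$. For a feasible tuple, let $v_i$ be client $i$'s mean in the new coordinates. By Jensen's inequality, each squared Wasserstein distance is at least the one in the original coordinates plus the squared distance of the means in the new coordinates. Summing the constraints with their weights gives
$$\mathcal E(\mathbb Q)+\Phi(v)\le\mathcal E_0+\Phi(\zeta).$$
Hence $\mathcal E(\mathbb Q)\le\mathcal E_0$. Equality forces $v=\zeta$, and the individual constraints then give (4). Finally, the weights sum to $3(\lambda+1)$, which proves (iii). ∎

### C. Proof of Lemma 6

The letters are the tape symbols, including the blank $\square$, the head letters $[\mathsf q,c]$ consisting of a state and a tape symbol, and the three letters $\dashv,\circ,\#$. Let $\triangleright=[\mathsf q_0,\square]$, where $\mathsf q_0$ is the initial state. A head letter is halting if its state is. There are three kinds of rules.

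- *Machine steps:* for each transition $(\mathsf q,c)\mapsto(\mathsf q',c')$ and each tape symbol $c''$, the rule $[\mathsf q,c]\,c''\to c'\,[\mathsf q',c'']$ for a right move, or $c''\,[\mathsf q,c]\to[\mathsf q',c'']\,c'$ for a left move.
- *Growth:* ${\dashv}\,\circ\to\square\,{\dashv}$.
- *Swaps:* $c\,\circ\to\circ\,c$ for every letter $c\neq\circ$.

For (i), swaps bring the letters $\circ$ to the front of $\mathbf w$. Growth turns them into blank cells, and machine steps then reach a halting letter.

For (ii), call a word a *block* if it is reachable from $\triangleright{\dashv}$ by machine steps and replacements ${\dashv}\to\square\,{\dashv}$. Every block is a true configuration of the machine, so it contains no halting letter. Its *depth* is the least number of moves needed to reach it. There are at most $2^j$ blocks of depth $j$, each of length at most $j+2$. Give each of them weight $\nu_0(\mathbf b)=4^{-j}$.

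Let $\chi(\mathbf b)$ be the integer vector counting the four-letter factors of $\#\#\#\,\mathbf b\,\#\#\#$. Choose finitely many blocks whose vectors form a basis of the span of all $\chi(\mathbf b)$. By perturbing only their weights, we obtain $\nu$ with $\nu/\nu_0\in[1/2,2]$ such that $\sum_{\mathbf b}\nu(\mathbf b)\chi(\mathbf b)$ is rational. Whenever one move takes $\mathbf b$ to $\mathbf b'$,
$$\nu(\mathbf b)\le16\,\nu(\mathbf b').\tag{9}$$

Let $\mu_0$ be the stationary concatenation of independent blocks, drawn with probabilities proportional to $\nu$ and separated by $\#\#\#$. Every four-letter window meets exactly one block. The four-letter marginal is therefore
$$Z^{-1}\sum_{\mathbf b}\nu(\mathbf b)\chi(\mathbf b),\qquad Z=\sum_{\mathbf b}\nu(\mathbf b)(|\mathbf b|+3).$$
It is rational, because $Z$ is the sum of the entries of the rational vector above.

For a nonempty word $\mathbf u$ without $\#$,
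$$\mu_0(\mathbf{xuy})=Z^{-1}\sum_{\mathbf b^-,\mathbf b^+}\nu(\mathbf b^-\mathbf u\mathbf b^+)\,\phi(\mathbf b^-,\mathbf b^+).$$
Here $\nu$ vanishes on words that are not blocks. The factor $\phi$ is the probability that independent separated blocks complete $\mathbf b^-$ to a sequence ending in $\mathbf x$, and complete $\mathbf b^+$ to one beginning with $\mathbf y$. It does not depend on $\mathbf u$. Hence (9) gives $\mu_0(\mathbf{xuy})\le16\mu_0(\mathbf{xvy})$ for every machine step $\mathbf u\to\mathbf v$ and for ${\dashv}\to\square\,{\dashv}$.

Finally, mark each site with $\circ$ independently with probability $1/2$, and fill the other sites in order from $\mu_0$. The resulting stationary process satisfies
$$\mu(\mathbf w)=2^{-|\mathbf w|}\mu_0(\mathbf w\text{ with all letters }\circ\text{ deleted}).$$
Its four-letter probabilities are rational, and $\mu(\triangleright{\dashv}\,\circ^l)>0$ for all $l$. Swaps preserve word probabilities. Machine steps and growth satisfy (5) by the inequality for $\mu_0$. ∎
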